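\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title[Mixed H\"older approximation with an unknown distribution]
{Mixed H\"older function approximation \\ from samples with an unknown
distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We approximate an $\alpha$-mixed H\"older function $f$ on $[0,1]^d$ from its
values at $n$ independent points with an unknown, possibly singular,
distribution $\mu$. For the uniform distribution, Marshall
(\texttt{arXiv:1910.04201}) obtained the $L^2$ error
$n^{-\alpha}(\log n)^{d\alpha+d-1/2}$. We show that
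$$
\|f-\tilde f\|_{L^2(\mu)} \lesssim
n^{-\alpha}(\log n)^{(d-1)\max\{1,\alpha+1/2\}}
$$
with high probability. This holds for every $\mu$ if $\alpha<1/2$, and for
every $\mu$ that dominates a multiple of Lebesgue measure if $1/2<\alpha<1$.
We also treat $\alpha=1$ and $\alpha=1/2$, where a factor $\log\log n$
appears, and we find the distribution-free rate in $L^q(\mu)$ whenever
$\alpha q\ne1$. These rates are optimal up to constant factors.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}
Fix $d\ge1$ and $0<\alpha\le1$. For a function $f$ on $[0,1]^d$, write
$\delta_{i,h}f(x)=f(x+he_i)-f(x)$, where $e_i$ is the $i$-th coordinate vector.

\begin{definition}
A function $f:[0,1]^d\to\mathbb{R}$ is $(c,\alpha)$-mixed H\"older if
$$
|\delta_{i_1,h_1}\cdots\delta_{i_r,h_r}f(x)|\le c\,|h_1\cdots h_r|^\alpha
$$
for all $1\le r\le d$ and distinct $i_1,\ldots,i_r$, whenever the left side is
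defined. We denote by $\F$ the set of $(1,\alpha)$-mixed H\"older functions
with $|f|\le1$.
\end{definition}

The set $\F$ is convex, symmetric, and compact in the uniform norm. If $f$ is
$(c,\alpha)$-mixed H\"older, then $(f-f(x_0))/(dc)\in\F$ for every point $x_0$.

\subsection{Motivation}
Smolyak \cite{Smolyak} showed that such functions can be recovered from $n$
values on a sparse grid with uniform error
$n^{-\alpha}(\log n)^{(d-1)(\alpha+1)}$. Marshall \cite{Marshall2,Marshall}
replaced the grid by independent uniformly random points. His theorem states
that $n\sim\frac1\varepsilon(\log\frac1\varepsilon)^d$ points give the $L^2$
error $\varepsilon^\alpha(\log\frac1\varepsilon)^{d-1/2}$, that is,
\begin{equation}\label{old}
\|f-\tilde f\|_{L^2}\lesssim n^{-\alpha}(\log n)^{d\alpha+d-1/2},
\end{equation}
with a failure probability that decays as a power of $n$.

Better rates are known when the sampling can be prescribed. For $t\ge1$ let
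$$
\ell(t)=(\log et)^{d-1},\qquad
\varphi(t)=\begin{cases}
t^{-\alpha}\ell(t)^{\alpha+1/2}&\text{if }\alpha<1,\\
t^{-1}\ell(t)&\text{if }\alpha=1.
\end{cases}
$$
Then $\varphi(n)$ is the order of the Kolmogorov widths in $L^2$ of the periodic
version of $\F$, see \cite{DTU}. The multilevel method of Krieg \cite{Krieg},
which refines \cite{WW}, attains this order in mean square. It samples from a
density determined by an orthonormal basis, and this density is uniform for the
trigonometric system. Least squares methods \cite{CDL,LPU} apply when the
density is bounded above and below, with logarithmic oversampling.

With specially selected points, the order $\varphi(n)$ is attained in the worst
case for $\alpha>1/2$ \cite{DKU}. For $\alpha<1/2$, Temlyakov and Ullrich
\cite{TU} obtained $n^{-\alpha}(\log n)^{d-1+\alpha}$. Explicit optimal points
for the related Sobolev classes were recently found in \cite{KNU,Dung}.

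In practice the points are often given, and their distribution $\mu$ is neither
uniform nor known. Two things can then go wrong. The Gram matrix of a wavelet
system in $L^2(\mu)$ can be singular, and $\mu$ can concentrate on the small set
where a truncated expansion of $f$ is least accurate. Learning theory bounds
distribution-free errors in terms of the fat-shattering dimension \cite{BL}, but
we are not aware of a determination of this dimension, or of the optimal error,
for mixed H\"older functions. In this paper we determine both.

\subsection{Main result}
Let $\lambda$ be Lebesgue measure on $[0,1]^d$, and define
$$
\psi(t)=\begin{cases}
t^{-\alpha}\ell(t)&\text{if }0<\alpha<1/2,\\
t^{-1/2}\ell(t)\log(e\ell(t))&\text{if }\alpha=1/2,\\
\varphi(t)&\text{if }1/2<\alpha\le1.
\end{cases}
$$
Throughout, $\mu$ is a Borel probability measure on $[0,1]^d$, and
$X_1,\ldots,X_n$ are independent points with distribution $\mu$. The data are
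these points and the values $f(X_1),\ldots,f(X_n)$. None of our constructions
uses $\mu$. The first theorem contains \eqref{old} as the case $\mu=\lambda$.

\begin{theorem}\label{thm1}
Suppose that $\mu\ge\kappa\lambda$ for some $0<\kappa\le1$, and let $f$ be
$(c,\alpha)$-mixed H\"older. From the data and the number $\kappa$ we can
construct $\tilde f$ such that
$$
\|f-\tilde f\|_{L^2(\mu)}\le Cc\,\psi(n)
$$
with probability at least $1-C\exp(-n^{1/10})$, where $C$ depends only on $d$,
$\alpha$ and $\kappa$. If also $\mu\le K\lambda$, then the same $\tilde f$
satisfies this estimate with $\sqrt K\varphi(n)$ in place of $\psi(n)$.
\end{theorem}

The second theorem makes no assumption on $\mu$.

\begin{theorem}\label{thm2}
Let $\mu$ be arbitrary and $f\in\F$. From the data and the number $\alpha$ we
can construct $\tilde f$ such that, for each $u\ge1$, with probability at least
$1-e^{-u}$,
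\begin{equation}\label{quantile}
\mu\{|f-\tilde f|>C\psi(j)\}\le Cj/n\quad\text{for all real }j\ge u,
\end{equation}
where $C$ depends only on $d$ and $\alpha$. On the same event, for every
$0<q<\infty$ with $\alpha q\ne1$,
\begin{equation}\label{Lq}
\|f-\tilde f\|_{L^q(\mu)}\le C_q\big(\psi(n)+(u/n)^{1/q}\big),
\end{equation}
where $C_q$ depends also on $q$. If $\alpha q=1$, then \eqref{Lq} holds with
$\psi(n)(\log en)^\alpha$ in place of $\psi(n)$.
\end{theorem}

For a general $(c,\alpha)$-mixed H\"older function, apply Theorem \ref{thm2} to
$(f-f(X_1))/(dc)$ and the remaining points. The third theorem gives matching
lower bounds. In it, a method is any measurable rule for producing $\tilde f$
from the data. It may be randomized, and it may depend on $\mu$.

\begin{theorem}\label{thm3}
There is $a>0$, depending only on $d$ and $\alpha$, such that the following hold.
\begin{enumerate}
\item For $1/n\le s\le1/8$ there is $\mu\ge4s\lambda$ such that, for every
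method, some $f\in\F$ satisfies $\mu\{|f-\tilde f|\ge a\psi(sn)\}\ge s$ with
probability at least $1/4$.
\item For $0<s\le1/2$ there is $\mu$ such that, for every method, some $f\in\F$
satisfies $\mu\{|f-\tilde f|\ge1\}\ge s$ with probability at least
$\frac12e^{-2sn}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
Part (1) shows that \eqref{quantile} is sharp. With $s=1/8$, it shows that the
rate $\psi(n)$ in Theorem \ref{thm1} is optimal for each $\kappa\le1/2$.
Together with part (2) for $s=u/(4n)$, it shows that \eqref{Lq} is optimal for
$2\le u\le n$. For $d\ge2$ and $\alpha\le1/2$ we have $\psi/\varphi\to\infty$,
so general distributions are strictly harder than the uniform one, even when
$\mu\ge\lambda/2$.
\end{remark}

\begin{remark}[Comparison with earlier bounds]
The rate $\psi(n)$ is smaller than \eqref{old} by a factor
$(\log n)^{d\alpha+1/2}$ if $\alpha<1/2$, and by at least
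$(\log n)^{\alpha+d/2}$ if $\alpha>1/2$. Theorems \ref{thm2} and \ref{thm3} show
that \eqref{old} can be achieved in $L^2(\mu)$ for every $\mu$ if and only if
$\alpha\le1/2$. For larger $\alpha$ the distribution-free rate is $n^{-1/2}$, so
Theorem \ref{thm1} needs some hypothesis on $\mu$. In view of \cite{Krieg}, we do
not claim the rate $\varphi(n)$ for $\mu=\lambda$ as new.
\end{remark}

\begin{remark}[Computational cost]\label{cost}
A simpler version of the construction in Theorem \ref{thm1} gives
$\E\|f-\tilde f\|_{L^2(\mu)}^2\lesssim c^2\psi(n)^2$. It takes $O(n(\log n)^d)$
operations, and then $O((\log n)^d)$ for each evaluation of $\tilde f$, see
\S\ref{costproof}. We make no such claim about the cost of the high probability
constructions.
\end{remark}

\subsection{Organization}
Section \ref{prelim} collects notation and preliminary estimates, and
\S\ref{embed} defines weighted embeddings of the cube. Theorems \ref{thm1} and
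\ref{thm2} are proved in \S\ref{proofs}, and Theorem \ref{thm3} in
\S\ref{lower}. Section \ref{discussion} describes what remains open.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$.
Constants depend on $d$ and $\alpha$, on $q$ and the parameter $\theta$ where
these occur, and, in the proof of Theorem \ref{thm1}, on $\kappa$. The norm
$\|\cdot\|_q$ is that of $L^q(\lambda)$ for $q<\infty$, and $\|\cdot\|_\infty$
is the supremum over all points. We have $\varphi\le\psi$ and
$t^{-\alpha}\ell(t)\le\psi(t)$. For $1\le t\le t'$,
\begin{equation}\label{regular}
\psi(t')\lesssim\psi(t)\le(t'/t)^\alpha\psi(t'),
\end{equation}
and the same holds for $\varphi$.

Dyadic intervals are half open, except that those ending at $1$ are closed. A
dyadic box has shape $\vec j\in\mathbb{Z}_{\ge0}^d$ if its sides have lengths
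$2^{-j_1},\ldots,2^{-j_d}$. The number of shapes with
$|\vec j|:=j_1+\cdots+j_d=k$ is at most, and comparable to, $(k+1)^{d-1}$. We put
$$
p_k=2^k(k+1)^{d-1},\qquad D=2\cdot6^d.
$$

\subsection{Hyperbolic projections}
Let $E_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are
affine on each dyadic interval of length $2^{-j}$. Let $E_{-1}=0$ and
$\Delta_j=E_j-E_{j-1}$, and define
$$
\Delta_{\vec j}=\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_d},\qquad
Q_k=\sum_{|\vec j|=k}\Delta_{\vec j},\qquad P_m=\sum_{k\le m}Q_k.
$$
These are orthogonal projections, and the $\Delta_{\vec j}$ have mutually
orthogonal ranges. Let $W_k$ and $V_m$ be the ranges of $Q_k$ and $P_m$. Their
elements are piecewise polynomials, defined at every point. The space $V_m$
contains the indicator $\chi_R$ of each dyadic box with $|R|\ge2^{-m}$.

The kernel of $E_j$ is bounded by $4\cdot2^j$. Hence the kernel of
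$\Delta_{\vec j}$ satisfies
\begin{equation}\label{kernel}
|\Delta_{\vec j}(x,y)|\le6^d2^{|\vec j|}\chi_{R_{\vec j}(x)}(y),
\end{equation}
where $R_{\vec j}(x)$ is the dyadic box that contains $x$ and has sides
$\min\{1,2^{1-j_i}\}$. Let $\Psi_k(x)=Q_k(x,\cdot)\in W_k$, so that
$\langle w,\Psi_k(x)\rangle=w(x)$ for $w\in W_k$. Since
$\|\Psi_k(x)\|_2^2=Q_k(x,x)$ and $\sum_{k\le m}p_k\le2p_m$, we get
\begin{equation}\label{diag}
\sum_{k\le m}\|\Psi_k(x)\|_2^2\le Dp_m,\qquad\dim V_m\le Dp_m,
\end{equation}
where the second bound follows by integrating the first. The next lemma is
standard in hyperbolic cross approximation \cite{DTU}.

\begin{lemma}\label{decay}
If $f\in\F$, then $f=\sum_kQ_kf$ with uniform convergence, and
\begin{equation}\label{coef}
\|Q_kf\|_\infty\lesssim2^{-\alpha k}(k+1)^{d-1},\qquad
\|Q_kf\|_2^2\lesssim4^{-\alpha k}(k+1)^{d-1}.
\end{equation}
If the weak derivatives $\partial^\beta g$, $\beta\in\{0,1\}^d$, belong to
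$L^2$, then
\begin{equation}\label{sobolev}
\sum_k4^k\|Q_kg\|_2^2\lesssim\sum_\beta\|\partial^\beta g\|_2^2.
\end{equation}
If $\alpha=1$ and $g\in\F$, then the right side of \eqref{sobolev} is at most
$2^d$.
\end{lemma}

\begin{proof}
The operator $\Delta_j$ annihilates constants for $j\ge1$. Thus, in the integral
for $\Delta_{\vec j}f(x)$, we may replace $f(y)$ by its mixed difference between
$x$ and $y$ in the variables with $j_i\ge1$. By \eqref{kernel},
$\|\Delta_{\vec j}f\|_\infty\lesssim2^{-\alpha|\vec j|}$. This gives \eqref{coef}
and the absolute convergence of $\sum\Delta_{\vec j}f$. The sum is $f$, because
$E_j^{\otimes d}f\to f$ uniformly.

For \eqref{sobolev}, first let $d=1$. Let $b_l$ be the part of the Haar expansion
of $g'$ that belongs to the intervals of length $2^{-l}$, and let
$G_l(x)=\int_0^xb_l$. Then $g-\sum_{l\ge0}G_l$ is affine,
$\|G_l\|_2\le2^{-l}\|b_l\|_2$, and $\Delta_jG_l=0$ for $l<j-1$. Hence
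$2^j\|\Delta_jg\|_2\le\sum_{l\ge j-1}2^{j-l}\|b_l\|_2$ for $j\ge1$, and Young's
inequality gives \eqref{sobolev}. For general $d$, apply this in each variable in
turn. Finally, if $\alpha=1$ and $g\in\F$, then taking limits of difference
quotients gives $|\partial^\beta g|\le1$.
\end{proof}

\subsection{Kaczmarz iteration and ridge regression}
We use two known deterministic estimates. The first is a version of a bound of
Cesa-Bianchi, Long and Warmuth \cite{CLW}. The second underlies the analysis of
the second-order perceptron \cite{CCG}. In both, $a_t$ and $w$ are vectors in a
Euclidean space, and $y_t\in\mathbb{R}$.

\begin{lemma}\label{kaczmarz}
Suppose that $\|a_t\|\le1$. Given $w_0$, define
$r_t=y_t-\langle w_{t-1},a_t\rangle$ and $w_t=w_{t-1}+r_ta_t$. Then for every $w$,
$$
\sum_{t=1}^Tr_t^2\le2\|w-w_0\|^2+4\sum_{t=1}^T(y_t-\langle w,a_t\rangle)^2.
$$
\end{lemma}

\begin{proof}
With $\xi_t=y_t-\langle w,a_t\rangle$, we have
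$$
\|w-w_t\|^2-\|w-w_{t-1}\|^2\le-2r_t(r_t-\xi_t)+r_t^2
\le-\tfrac12r_t^2+2\xi_t^2.
$$
Now sum over $t$.
\end{proof}

\begin{lemma}\label{ridge}
Let $w_t$ minimize
$\mathcal L_t(w)=\|w\|^2+\sum_{s\le t}(y_s-\langle w,a_s\rangle)^2$, and let
$A_t=\Id+\sum_{s\le t}a_s\otimes a_s$. If
$|y_t-\langle w_{t-1},a_t\rangle|>\tau>0$ for $t=1,\ldots,N$, then
$$
\tau^2N\le(\det A_N)^{1/N}\min\mathcal L_N.
$$
\end{lemma}

\begin{proof}
Let $z_t=\langle A_{t-1}^{-1}a_t,a_t\rangle$. Completing the square gives
$$
\min\mathcal L_t=\min\mathcal L_{t-1}
+\frac{(y_t-\langle w_{t-1},a_t\rangle)^2}{1+z_t}.
$$
Also $\det A_t=(1+z_t)\det A_{t-1}$. By the arithmetic-geometric mean inequality,
$\sum_{t\le N}(1+z_t)^{-1}\ge N(\det A_N)^{-1/N}$.
\end{proof}

The following form of Chernoff's bound passes from these estimates to random
points, as in \cite{Littlestone}.

\begin{lemma}\label{chernoff}
Let $Z_1,\ldots,Z_T\in[0,b]$ be adapted to a filtration, and let $\bar Z_t$ be
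the conditional expectation of $Z_t$ given the past. Each of the inequalities
$$
\sum\bar Z_t\le2\sum Z_t+2bu,\qquad\sum Z_t\le2\sum\bar Z_t+bu
$$
holds with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
Take $b=1$. On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Thus
$\exp\sum(\bar Z_t/2-Z_t)$ and $\exp\sum(Z_t-2\bar Z_t)$ have expectation at most
one, and Markov's inequality applies.
\end{proof}

\section{Embedding points}\label{embed}
\subsection{Summary}
As in \cite{Marshall}, we embed the cube in a Euclidean space in which $f$ is
close to a linear functional. The embedding in \cite{Marshall} stops at a level
$m$ with $p_m$ roughly the number of samples. Ours also includes, with small
weights, the levels up to $M\approx\log_2n$. There are only $O(\log\ell(n))$
such levels, but they absorb the part of $f$ that a singular measure can detect.

\subsection{Definition of the embedding}
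Let $N\ge1$ be an integer, and let $1/N\le\theta\le1$. Let $m$ be the largest
integer with $p_m\le\theta N$, and let $M=\lfloor\log_2N\rfloor+1>m$. Then
\begin{equation}\label{levels}
2^m\sim N/\ell(N),\qquad m+1\sim M\sim\log eN,\qquad
M-m\lesssim\log(e\ell(N)).
\end{equation}
For $m<k\le M$ define the weights
$$
\pi_k=\frac15\left(\frac1{(k-m)^2}+\frac1{(M+1-k)^2}+\frac1{M-m}\right),
$$
whose sum is at most one.

\begin{definition}\label{embeddings}
Let $\Theta(x)=\big(\sqrt{\pi_k/(Dp_k)}\,\Psi_k(x)\big)_{m<k\le M}$. Define
$\Phi,\Gamma:[0,1]^d\to W_0\oplus\cdots\oplus W_M$ by
$$
\Phi(x)=\frac1{\sqrt2}\left(\Big(\frac{\Psi_k(x)}{\sqrt{Dp_m}}\Big)_{k\le m},
\Theta(x)\right),\qquad
\Gamma(x)=\left(\Big(\frac{2^{m-k}\Psi_k(x)}{\sqrt{Dp_k}}\Big)_{k\le m},
\Theta(x)\right).
$$
\end{definition}

By \eqref{diag}, $\|\Theta(x)\|\le1$ and $\|\Phi(x)\|\le1$. The embeddings do not
depend on $\alpha$.

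\subsection{Properties of the embedding}

\begin{lemma}\label{fine}
Let $f\in\F$. There is a vector $v$ with
$\langle v,\Theta(x)\rangle=P_Mf(x)-P_mf(x)$ and $\|v\|^2\lesssim N\psi(N)^2$.
Moreover,
$$
\|f-P_Mf\|_\infty\lesssim\psi(N),\quad\|f-P_mf\|_2\lesssim\varphi(N),\quad
\|f-P_mf\|_\infty\lesssim\ell(N)\varphi(N).
$$
\end{lemma}

\begin{proof}
The three displayed bounds follow by summing the estimates of Lemma \ref{decay}
and using \eqref{levels}. Take $v=(\sqrt{Dp_k/\pi_k}\,Q_kf)_{m<k\le M}$, and
write $\ell=\ell(N)$. By \eqref{coef},
$$
\|v\|^2\lesssim\ell^2\sum_{m<k\le M}\pi_k^{-1}2^{(1-2\alpha)k}.
$$
We use a different term of $\pi_k$ in each range of $\alpha$.
\begin{itemize}
\item If $\alpha<1/2$, the second term gives
$\|v\|^2\lesssim\ell^22^{(1-2\alpha)M}$.
\item If $\alpha=1/2$, the third term gives $\|v\|^2\lesssim\ell^2(M-m)^2$.
\item If $1/2<\alpha<1$, the first term gives
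$\|v\|^2\lesssim\ell^22^{(1-2\alpha)m}$.
\end{itemize}
If $\alpha=1$, then \eqref{sobolev} gives
$\|v\|^2\lesssim\max_{k>m}(k-m)^2p_k4^{-k}\lesssim\ell2^{-m}$. By \eqref{levels},
each of these bounds is $\lesssim N\psi(N)^2$.
\end{proof}

\begin{lemma}\label{gamma}
Let $\theta=1$. For $f\in\F$ there is $w$ with
$\langle w,\Gamma(x)\rangle=P_Mf(x)$ and $\|w\|^2\lesssim N\psi(N)^2$. For any
points $x_1,\ldots,x_N$,
$$
\log\det\Big(\Id+\sum_{t=1}^N\Gamma(x_t)\otimes\Gamma(x_t)\Big)\lesssim N.
$$
\end{lemma}

\begin{proof}
Take $w=\big((2^{k-m}\sqrt{Dp_k}\,Q_kf)_{k\le m},v\big)$. By Lemma \ref{decay},
$$
\|w\|^2-\|v\|^2\le Dp_m4^{-m}\sum_{k\le m}4^k\|Q_kf\|_2^2\lesssim N\varphi(N)^2.
$$
By Fischer's inequality, the determinant is at most the product of the
determinants of the diagonal blocks that belong to $W_0,\ldots,W_m$ and to
$\Theta$. The last block contributes at most $\sum_t\|\Theta(x_t)\|^2\le N$ to
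the logarithm.

The block of $\sum\Gamma(x_t)\otimes\Gamma(x_t)$ on $W_k$ has dimension
$\lesssim2^{k-m}N$ and trace at most $4^{m-k}N$. We apply $\log(1+z)\le4z^{1/4}$
and H\"older's inequality to its eigenvalues. Its contribution is therefore
$$
\lesssim(2^{k-m}N)^{3/4}(4^{m-k}N)^{1/4}=2^{(k-m)/4}N,
$$
and these terms sum to $O(N)$.
\end{proof}

\section{Proof of main result}\label{proofs}
\subsection{Summary}
For Theorem \ref{thm1} we run the Kaczmarz iteration with $\Phi$ on blocks of
doubling length, and restart it after each block. The doubling scheme follows
Krieg \cite{Krieg}. A rough uniform approximation is used to truncate the
iterates, which gives the high probability bound. For Theorem \ref{thm2} we run
ridge regression with $\Gamma$ at all scales, and combine the scales by
intersecting intervals, as in \cite{GN}.

\subsection{A rough uniform approximation}
Assume that $\mu\ge\kappa\lambda$ and that $n$ is large. Put
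$$
n_0=\lfloor n/4\rfloor,\qquad m_0=\lceil\tfrac34\log_2n\rceil,\qquad u=n^{1/9}.
$$
Let $g_0\in V_{m_0}$ minimize $\max_{t\le n_0}|f(X_t)-g(X_t)|$ over
$g\in V_{m_0}$. Among the minimizers, take the one closest in $L^2$ to the
constant $f(X_1)$.

\begin{lemma}\label{pilot}
If $f\in\F$, then with probability at least $1-Ce^{-u}$,
$$
\|f-g_0\|_\infty\le U:=Cn^{1/3-\alpha}.
$$
\end{lemma}

\begin{proof}
View $\mu$ as a mixture in which $\lambda$ has weight $\kappa$. Except with
probability $e^{-\kappa n_0/8}$, at least $N=\lfloor\kappa n_0/2\rfloor$ of the
first $n_0$ points come from $\lambda$. Conditionally on the component of each
point, the first $N$ of these are independent uniform points $Y_1,\ldots,Y_N$.
Write $V=V_{m_0}$ and $p=Dp_{m_0}$, and define $G:V\to V$ by
$$
Gg(x)=\frac1N\sum_{i=1}^NP_{m_0}(x,Y_i)g(Y_i).
$$
By \eqref{diag}, $G$ is an average of independent positive semidefinite operators
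with mean $\Id$ and norm at most $p$, on a space of dimension at most $p$. For
such an average and $0<\eta\le1$, the matrix Chernoff inequality
\cite[Theorem 1.1]{Tropp} states that
$$
\mathbb P(\|G-\Id\|>\eta)\le2p\exp(-\eta^2N/(3p)).
$$
With $\eta=n^{-1/16}$ the right side is $\lesssim e^{-u}$, because
$p\lesssim n^{3/4}\ell(n)$.

Suppose that $\|G-\Id\|\le n^{-1/16}$. Then every dyadic box with
$|R|\ge2^{-m_0}$ contains $N\langle G\chi_R,\chi_R\rangle\le2N|R|$ of the points
$Y_i$. Summing \eqref{kernel} over $|\vec j|\le m_0$ gives
$$
\|Gg\|_\infty\lesssim(\log n)^d\max_i|g(Y_i)|,\qquad g\in V.
$$
In particular, $\Id-G$ has norm $\lesssim(\log n)^d$ on $(V,\|\cdot\|_\infty)$.
Now write
$$
g=\sum_{l=0}^7(\Id-G)^lGg+(\Id-G)^8g.
$$
By \eqref{diag}, the last term has uniform norm at most
$\sqrt p\,n^{-1/2}\|g\|_2\le\frac12\|g\|_\infty$. Hence
$\|g\|_\infty\lesssim(\log n)^{8d}\max_i|g(Y_i)|$ for all $g\in V$.

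We apply this to $g=g_0-P_{m_0}f$. By the choice of $g_0$, its values at the
$Y_i$ are at most $2\|f-P_{m_0}f\|_\infty\lesssim n^{-3\alpha/4}\ell(n)$ in
absolute value. Since $\alpha/4<1/3$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume that $n$ is large, since otherwise the statement is vacuous for
large $C$. The construction below commutes with multiplying $f$ by a positive
constant and with adding a constant. We may therefore assume that $f\in\F$.

We first describe the construction. Compute $g_0$ from the first $n_0$ points,
and let
$$
\hat U=\max_{n_0<t\le2n_0}|f(X_t)-g_0(X_t)|.
$$
For a function $h$, let $[h](x)$ be the point of
$[g_0(x)-\hat U,g_0(x)+\hat U]$ nearest to $h(x)$. Put
$$
\theta=\frac\kappa{256D},\qquad L=\lceil\tfrac15\log_2n\rceil,\qquad
T_i=\lfloor2^{i-L-2}n\rfloor\quad(1\le i\le L).
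$$
Then $T_i\gtrsim n^{4/5}$ and $\sum T_i\le n/2$. From the unused points, form
consecutive blocks of lengths $T_1,\ldots,T_L$.

At stage $i$, let $T=T_i$ and denote the points of block $i$ by $x_1,\ldots,x_T$.
Take $\Phi$ from Definition \ref{embeddings} with $N=T$. Run the iteration of
Lemma \ref{kaczmarz} with
$$
a_t=\Phi(x_t),\qquad y_t=f(x_t),\qquad
w_0=\big(\sqrt{2Dp_m}\,P_mg_{i-1},0\big),
$$
where we identify $V_m$ with $W_0\oplus\cdots\oplus W_m$. Define
$$
h_t(x)=\langle w_{t-1},\Phi(x)\rangle,\qquad g_i=\frac1T\sum_{t=1}^T[h_t].
$$
The approximation is $\tilde f=g_L$.

Next we bound the effect of the truncation. Let $\Omega=\{|f-g_0|\le\hat U\}$.
Given $g_0$, the number $\hat U$ is the maximum of $n_0$ independent copies of
$|f-g_0|(X)$, where $X$ has distribution $\mu$. Thus $\mu(\Omega^c)\le u/n_0$,
except with probability at most $(1-u/n_0)^{n_0}\le e^{-u}$. We condition on the
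first $2n_0$ points, and assume this bound and that of Lemma \ref{pilot}. Then
$\hat U\le U$, and for every $h$,
\begin{equation}\label{clip}
|f-[h]|\le2U\ \text{ everywhere},\qquad|f-[h]|\le|f-h|\ \text{ on }\Omega.
\end{equation}

Let $e_i=\|f-g_i\|_{L^2(\mu)}$. At stage $i$ we apply Lemma \ref{kaczmarz} with
$w=(\sqrt{2Dp_m}\,P_mf,\sqrt2v)$, where $v$ is from Lemma \ref{fine}. Then
$\langle w,\Phi(x)\rangle=P_Mf(x)$. Since $p_m\le\theta T$ and
$\kappa\|f-g_{i-1}\|_2^2\le e_{i-1}^2$, we have
$\|w-w_0\|^2\le2^{-7}Te_{i-1}^2+2\|v\|^2$. Hence
\begin{equation}\label{stage}
\sum_{t=1}^T(f-h_t)(x_t)^2\le2^{-6}Te_{i-1}^2+CT\psi(T)^2.
\end{equation}
The function $h_t$ depends only on the points before $x_t$. We apply Lemma
\ref{chernoff} to $Z_t=\chi_\Omega(x_t)(f-[h_t])(x_t)^2\le4U^2$. By \eqref{clip},
\eqref{stage} and convexity, except with probability $e^{-u}$,
\begin{equation}\label{recursion}
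e_i^2\le\frac1T\sum_{t=1}^T\int_\Omega(f-[h_t])^2d\mu+4U^2\mu(\Omega^c)
\le2^{-5}e_{i-1}^2+C\psi(T)^2+\frac{CU^2u}T.
\end{equation}
We have $n/T\lesssim2^{L-i}$ and $U^2u/n\lesssim n^{-2\alpha}$. By
\eqref{regular}, it follows that
$$
e_i^2\le2^{-5}e_{i-1}^2+C4^{L-i}\psi(n)^2.
$$
Since $e_0\le U$ and $2^{-5L}\le1/n$, iterating gives
$$
e_L^2\le\frac{U^2}n+C\psi(n)^2\sum_{i=1}^L8^{-(L-i)}\lesssim\psi(n)^2.
$$
The total failure probability is $\lesssim Le^{-u}\lesssim\exp(-n^{1/10})$.

Finally, suppose that $\mu\le K\lambda$, so that $K\ge1$. In Lemma
\ref{kaczmarz} we instead take $w=(\sqrt{2Dp_m}\,P_mf,0)$. By Lemma \ref{fine}
and the second inequality of Lemma \ref{chernoff}, except with probability
$e^{-u}$,
$$
\sum_{t=1}^T(f-P_mf)(x_t)^2\lesssim\big(KT+u\ell(T)^2\big)\varphi(T)^2
\lesssim KT\varphi(T)^2.
$$
Thus \eqref{stage} holds with $K\varphi(T)^2$ in place of $\psi(T)^2$. Since
$n^{-\alpha}\le\varphi(n)$, the rest of the argument is unchanged.
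\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
We first prove a statement about arbitrary sequences of points. It says that,
when the values of $f$ are predicted one at a time, the $j$-th largest error is
$\lesssim\psi(j)$.

\begin{lemma}\label{online}
There is a constant $C_1$ with the following property. Put
$\tau_l=C_1\psi(2^l)$, and fix $L\ge0$. There is a rule that constructs a Borel
function $h_t$, with $|h_t|\le1$, from the pairs $(x_s,f(x_s))$, $s<t$, such that
$$
\#\{t:|f(x_t)-h_t(x_t)|>2\tau_l\}<2^{l+1},\qquad0\le l\le L,
$$
for every $f\in\F$ and every sequence $x_1,x_2,\ldots$ in $[0,1]^d$.
\end{lemma}

\begin{proof}
For each $0\le i\le L$, take $\Gamma$ from Definition \ref{embeddings} with
$N=2^i$ and $\theta=1$, and keep a set $S_i$ of indices, initially empty. At time
$t$, let $h_t^i(x)=\langle\hat w,\Gamma(x)\rangle$, where $\hat w$ minimizes
$$
\|w\|^2+\sum_{s\in S_i}(f(x_s)-\langle w,\Gamma(x_s)\rangle)^2.
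$$
Then add $t$ to $S_i$ if $|f(x_t)-h_t^i(x_t)|>\tau_i$.

Suppose that $S_i$ reaches size $N$, and apply Lemma \ref{ridge} to these $N$
points. By Lemmas \ref{fine} and \ref{gamma}, we have
$\min\mathcal L_N\lesssim N\psi(N)^2$ and $(\det A_N)^{1/N}\lesssim1$. Hence
$\tau_i\lesssim\psi(N)$, with a constant independent of $C_1$. This is impossible
if $C_1$ is large, so $\#S_i<2^i$ at all times.

Let $\mathcal J_i(x)=[h_t^i(x)-\tau_i,h_t^i(x)+\tau_i]$. Choose the largest
$k\le L$ for which $\mathcal J_0(x)\cap\cdots\cap\mathcal J_k(x)$ is nonempty.
Let $h_t(x)$ be the midpoint of this intersection, truncated to $[-1,1]$.

If $t$ is added to none of $S_0,\ldots,S_l$, then $f(x_t)$ lies in
$\mathcal J_0(x_t)\cap\cdots\cap\mathcal J_l(x_t)$. In that case $k\ge l$, and
the error is at most $2\tau_l$. Fewer than $2^{l+1}$ indices $t$ remain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
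Apply Lemma \ref{online} to $X_1,\ldots,X_n$ with $L=\lceil\log_2n\rceil$. Let
$\tilde f(x)$ be the $\lceil n/2\rceil$-th smallest of $h_1(x),\ldots,h_n(x)$.
Fix $l\le L$, and apply Lemma \ref{chernoff} to the indicators of the events
$|f-h_t|(X_t)>2\tau_l$. Except with probability $\exp(-2^{l+1})$,
$$
\sum_{t=1}^n\mu\{|f-h_t|>2\tau_l\}\le2^{l+3}.
$$
If $|f-\tilde f|>2\tau_l$ at a point, then at least half of the $h_t$ have an
error greater than $2\tau_l$ there. Therefore
$\mu\{|f-\tilde f|>2\tau_l\}\le2^{l+4}/n$.

The failure probabilities, summed over the $l$ with $2^l\ge u$, total at most
$e^{-u}$. Taking $l=\lceil\log_2j\rceil$ proves \eqref{quantile} for
$u\le j\le n$, and for $j>n$ it is trivial.

Since $|f-\tilde f|\le2$, integrating the decreasing rearrangement of the error
gives
$$
\|f-\tilde f\|_{L^q(\mu)}^q\lesssim\frac un+\frac1n\int_1^n\psi(j)^q\,dj.
$$
The integral is $\lesssim n\psi(n)^q$ if $\alpha q<1$, is $\lesssim1$ if
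$\alpha q>1$, and is $\lesssim n\psi(n)^q\log en$ if $\alpha q=1$.
\end{proof}

\subsection{Proof of computational cost}\label{costproof}
\begin{proof}[Proof of Remark \ref{cost}]
In the construction for Theorem \ref{thm1}, let $g_0$ be the constant $f(X_1)$
and omit the truncation. Take $L$ as large as possible subject to
$\theta T_1\ge1$, so that $2^L\sim n$. For $f\in\F$, taking expectations in
\eqref{stage} gives $\E e_i^2\le2^{-6}\E e_{i-1}^2+C\psi(T_i)^2$. As before, it
follows that $\E e_L^2\lesssim\psi(n)^2$.

Each $\Delta_{\vec j}$ has a tensor product orthonormal basis in which at most
$4^d$ functions are nonzero at any point. In this basis, $\Phi(x)$ has
$O((\log n)^d)$ nonzero coordinates, and $P_m$ discards coordinates. The average
of the iterates in a stage is $w_0+\sum_t(1-t/T)r_t\Phi(x_t)$. A stage therefore
costs $O(T(\log n)^d)$ operations.
\end{proof}

\section{Lower bounds}\label{lower}
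\subsection{Summary}
We say that $x_1,\ldots,x_N$ are shattered at scale $\gamma$ if, for each
$\epsilon\in\{-1,1\}^N$, some $f_\epsilon\in\F$ satisfies
$f_\epsilon(x_i)=\gamma\epsilon_i$ for all $i$. Lemma \ref{online} implies that
$\gamma\lesssim\psi(N)$, since an adversary can force an error of at least
$\gamma$ at every point. We show that this scale is attained. We then show that
a small number of exact function values reveals little about the signs.

\subsection{Shattered sets}
The first lemma is an argument of the type used by Elton \cite{Elton}. It relies
on the Sauer--Shelah lemma: a family of more than $\sum_{j\le k}\binom Nj$ sign
vectors of length $N$ realizes all sign patterns on some $k+1$ coordinates. We
also use the bound $\sum_{j\le\beta N}\binom Nj\le2^{H(\beta)N}$ for
$\beta\le1/2$, where $H$ is the binary entropy.

\begin{lemma}\label{sauer}
Let $z\in\mathbb{R}^N$. Suppose that, for each of at least $2^{0.9N}$ sign
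vectors $\epsilon$, some $f\in\F$ satisfies $\epsilon_i(f(x_i)-z_i)\ge\gamma$ for
all but at most $N/100$ indices $i$. Then at least $N/10$ of the points are
shattered at scale $\gamma$.
\end{lemma}

\begin{proof}
There are at most $2^{0.09N}$ possible exceptional sets, so one of them serves
$2^{0.81N}$ sign vectors. These have at least $2^{0.8N}$ different restrictions
to its complement. Since $H(0.1)<0.47$, they realize all patterns on some subset
$S$ of the complement with $\#S\ge N/10$.

Take half the difference of the functions that belong to opposite patterns. For
each pattern on $S$, this gives $f\in\F$ with $\epsilon_if(x_i)\ge\gamma$ on $S$.
The compact convex set $\{(f(x_i))_{i\in S}:f\in\F\}$ therefore has support
function at least $\gamma\|\cdot\|_{\ell^1}$, so it contains
$[-\gamma,\gamma]^S$.
\end{proof}

\begin{lemma}\label{shatter}
For every $N\ge1$, some $N$ points are shattered at a scale
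$\gamma\gtrsim\psi(N)$.
\end{lemma}

\begin{proof}
If $d=1$, use tents of height $\frac12(2N)^{-\alpha}$ on $N$ equal intervals. Let
$d\ge2$. By \eqref{regular}, it suffices to shatter $N/10$ points at a scale
$\gtrsim\psi(N)$ when $N$ is large. Write $\ell=\ell(N)$.

For a dyadic interval $I$, let $\Lambda_I$ be the tent function that is supported
on $I$ and equals one at its midpoint. For a dyadic box $R$, let $\Lambda_R$ be
the corresponding tensor product. Put $B_k=N2^{-k}$, and let $k_0$ be the least
integer with $B_{k_0}\le\vartheta\ell$. The constant $\vartheta=\vartheta(d)>0$
is chosen below. Let $k_1=\lfloor\log_2N\rfloor$ if $\alpha<1$, and $k_1=k_0$ if
$\alpha=1$. For large $N$ we have $\frac12\log_2N\le k_0\le k_1$, and
$1\le B_k\le\vartheta\ell$ for $k_0\le k\le k_1$.

\subsubsection*{Step 1: a random construction}
Take independent uniform points $x_1,\ldots,x_N$ and independent uniform signs
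$\epsilon_1,\ldots,\epsilon_N$. For $|R|=2^{-k}$ set
$$
b_R=\sin\Big(B_k^{-1/2}\sum_{i=1}^N\epsilon_i\Lambda_R(x_i)\Big),
$$
and define
$$
F_k=\sum_{|R|=2^{-k}}b_R\Lambda_R,\qquad F=\sum_{k=k_0}^{k_1}2^{-\alpha k}F_k,
\qquad\sigma=\ell\sum_{k=k_0}^{k_1}2^{-\alpha k}B_k^{-1/2}.
$$
Condition on $(x_1,\epsilon_1)$. The variable
$Z=B_k^{-1/2}\sum_{i\ge2}\epsilon_i\Lambda_R(x_i)$ is symmetric and
$\E Z^2\le1$, so $\E\cos Z\ge1/2$. The conditional mean of $\epsilon_1b_R$ is
therefore
$$
\sin\big(B_k^{-1/2}\Lambda_R(x_1)\big)\,\E\cos Z
\ge\tfrac14B_k^{-1/2}\Lambda_R(x_1).
$$
Let $\Lambda_{\vec j}$ be the sum of the $\Lambda_R$ of shape $\vec j$. The
conditional mean of $\epsilon_1F(x_1)$ is then at least
$$
\frac14\sum_{k=k_0}^{k_1}2^{-\alpha k}B_k^{-1/2}
\sum_{|\vec j|=k}\Lambda_{\vec j}(x_1)^2.
$$
Each $\Lambda_{\vec j}(x_1)$ is distributed as a product of $d$ independent
uniform variables on $[0,1]$. Choose $\eta=\eta(d)>0$ with
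$\mathbb P(\Lambda_{\vec j}(x_1)<\eta)\le10^{-4}$. By Markov's inequality, except
with probability $2\cdot10^{-4}$, the shapes with $\Lambda_{\vec j}(x_1)\ge\eta$
carry at least half of the weight in this sum. Each level has $\sim\ell$ shapes.
The conditional mean is then at least $2a_0\sigma$, where $a_0>0$ depends only on
$d$.

For the variance we use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. It
gives $\operatorname{Var}Y\le\sum_i\E(Y-Y_i)^2$ whenever $Y$ is a function of
independent variables and $Y_i$ does not depend on the $i$-th one. Omitting the
$i$-th term from every $b_R$ changes $F_k(x_1)$ by at most
$B_k^{-1/2}\sum_{R\ni x_1}\chi_R(x_i)$, where the sum is over boxes of measure
$2^{-k}$. The conditional variance of $F_k(x_1)$ is therefore at most
$$
\frac N{B_k}\sum_{R,R'\ni x_1}|R\cap R'|
=\sum_{|\vec j|=|\vec j'|=k}2^{-\frac12\sum_i|j_i-j_i'|}\lesssim\ell.
$$
Since $\sqrt\ell\le\sqrt\vartheta\,\ell B_k^{-1/2}$, the conditional standard
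deviation of $F(x_1)$ is at most $C(d)\sqrt\vartheta\,\sigma$. For small
$\vartheta$, Chebyshev's inequality now gives
$\mathbb P(\epsilon_1F(x_1)<a_0\sigma)\le10^{-3}$.

The same holds for every index. By Markov's inequality, we can fix the points so
that, for at least $2^{N-1}$ sign vectors,
\begin{equation}\label{good}
\epsilon_iF(x_i)\ge a_0\sigma\quad\text{for all but at most $N/200$ indices $i$.}
\end{equation}
Finally, $\sigma=N^{-1/2}\ell\sum_k2^{(1/2-\alpha)k}$ and $2^{k_0}\sim N/\ell$.
Thus $\sigma\sim\psi(N)$ if $\alpha<1$, and $\sigma\sim\sqrt\ell\,\psi(N)$ if
$\alpha=1$.

\subsubsection*{Step 2: the case $\alpha<1$}
Summing over all dyadic intervals, we have
$\sum_I|I|^\alpha\Lambda_I(t)\lesssim1$ and
$$
\sum_I|I|^\alpha|\Lambda_I(t)-\Lambda_I(t')|
\lesssim\sum_{j\ge0}2^{-\alpha j}\min\{1,2^j|t-t'|\}\lesssim|t-t'|^\alpha.
$$
Since $|b_R|\le1$, products of these estimates show that $F/C\in\F$ for a
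constant $C$. Lemma \ref{sauer} with $z=0$ completes the proof in this case.

\subsubsection*{Step 3: the case $\alpha=1$}
Here we truncate the mixed derivative. A similar interpolation device is used
for entropy numbers in \cite{Temlyakov,MT}. Let $Jg(x)$ be the integral of $g$
over $[0,x_1]\times\cdots\times[0,x_d]$. If $|g|\le1$, then $Jg\in\F$.

Let $h_R$ be the tensor Haar function with values $\pm1$ on $R$, with the sign
chosen so that $Jh_R=2^{-d}|R|\Lambda_R$. Then
$$
\ell^{-1/2}F=Jg_\epsilon,\qquad
g_\epsilon=2^d\ell^{-1/2}\sum_{|R|=2^{-k_0}}b_Rh_R.
$$
The Littlewood--Paley inequality
$\|\sum b_Rh_R\|_4\lesssim\|(\sum b_R^2\chi_R)^{1/2}\|_4$, see \cite{BiLa}, gives
$\|g_\epsilon\|_4\lesssim1$. Let $g_\epsilon^A$ be $g_\epsilon$ truncated to
$[-A,A]$, and let $\rho_\epsilon=g_\epsilon-g_\epsilon^A$. Then
$$
Jg_\epsilon^A/A\in\F,\qquad
\|\rho_\epsilon\|_2\le\|g_\epsilon\|_4^2/A\lesssim1/A.
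$$

Consider the operator $\mathcal T\rho=(J\rho(x_i))_{i\le N}$ from $L^2$ to
$\mathbb{R}^N$, where $\mathbb{R}^N$ has the root mean square norm. Clearly
$\|\mathcal T\|\le1$. The function $J\rho$ is mixed H\"older with exponent $1/2$,
so its expansion converges pointwise. By \eqref{diag}, \eqref{sobolev} and the
Cauchy--Schwarz inequality, for every $m$ and $x$,
$$
|(J\rho-P_mJ\rho)(x)|^2\lesssim\|\rho\|_2^2\sum_{k>m}p_k4^{-k}
\lesssim p_m4^{-m}\|\rho\|_2^2.
$$
Thus $\mathcal T$ is an operator of rank at most $Dp_m$ plus an operator with
squared Hilbert--Schmidt norm $\lesssim p_m4^{-m}$. Its singular values therefore
satisfy $s_{2Dp_m}\lesssim2^{-m}$ for all $m$, and so $s_j\lesssim\psi(j)$ for all
$j$.

Let $\varepsilon_j$ be the least radius of $2^{j-1}$ balls that cover the image
of the unit ball under $\mathcal T$. Carl's inequality \cite{Carl} states that
$\max_{j\le k}j^2\varepsilon_j\le C\max_{j\le k}j^2s_j$. With
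$k=\lfloor N/20\rfloor$, it shows that the vectors $\mathcal T\rho_\epsilon$ are
covered by $2^{N/20}$ balls of radius $C\psi(N)/A$.

One of these balls, with center $-z$, contains $\mathcal T\rho_\epsilon$ for at
least $2^{0.9N}$ sign vectors that satisfy \eqref{good}. For each of them,
Chebyshev's inequality gives $|J\rho_\epsilon(x_i)+z_i|\le15C\psi(N)/A$ for all
but $N/200$ indices. We have
$$
Jg_\epsilon^A(x_i)-z_i=\ell^{-1/2}F(x_i)-(J\rho_\epsilon(x_i)+z_i).
$$
If $A$ is a large constant, it follows that
$\epsilon_i(Jg_\epsilon^A(x_i)-z_i)\gtrsim\psi(N)$ for all but $N/100$ indices.
Divide by $A$ and apply Lemma \ref{sauer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
A single exact value of $f_\epsilon$ at a generic point might determine
$\epsilon$. We prevent this by using a self-similar random function, for which
the usual scaling of entropy applies.

\begin{proof}[Proof of Theorem \ref{thm3}]
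For (1), let $N=\lceil400sn\rceil$. By Lemma \ref{shatter}, there are points
$x_1,\ldots,x_N$ shattered at a scale $\gamma\gtrsim\psi(sn)$. Let $\nu$ be the
uniform distribution on them, and put
$$
\mu=4s\lambda+4s\nu+(1-8s)\delta_0,
$$
where $\delta_0$ is the point mass at the origin. Take independent uniform sign
vectors $\epsilon=\epsilon^0,\epsilon^1,\ldots$, and let
$$
f=\frac34\sum_{j\ge0}4^{-j}f_{\epsilon^j}\in\F.
$$
Then $\epsilon_if(x_i)\ge\gamma/2$ for all $i$. Also
$f=\frac34f_\epsilon+\frac14f'$, where $f'$ is independent of $\epsilon$ and has
the same distribution as $f$.

Let $Y\in\mathbb{R}^r$ be the vector of values of $f$ at $r$ fixed points. We
claim that the mutual information satisfies $\mathcal I(\epsilon;Y)\le2r$ bits.
Let $\xi$ be an independent standard Gaussian vector. For $t>0$, let
$\mathcal H(t)$ be the differential entropy of $Y+t\xi$ in bits. It is finite and
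nondecreasing in $t$. Given $\epsilon$, the vector $Y+t\xi$ is distributed as a
translate of $\frac14(Y+4t\xi)$, where this last vector has its unconditional
distribution. Hence
$$
\mathcal I(\epsilon;Y+t\xi)=\mathcal H(t)-\mathcal H(4t)+2r\le2r.
$$
Mutual information is lower semicontinuous under weak convergence, so the claim
follows by letting $t\to0$.

By Markov's inequality, with probability at least $1/2$ the sample contains
$r\le16sn+1\le17sn$ distinct points. Condition on such a sample and on the
randomness of the method. Let $\hat\epsilon_i$ be the sign of $\tilde f(x_i)$,
with either sign at zero. A Hamming ball of radius $N/4$ contains at most
$2^{0.82N}$ sign vectors. By Fano's inequality,
$$
\mathbb P\big(\#\{i:\hat\epsilon_i\ne\epsilon_i\}\le N/4\big)
\le\frac{2r+1}{0.18N}\le\frac12.
$$
A wrong sign implies an error of at least $\gamma/2$. Thus
$\mu\{|f-\tilde f|\ge\gamma/2\}\ge s$ with probability at least $1/4$. Since this
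holds for a random $f\in\F$, it holds for some fixed $f\in\F$.

For (2), let $\mu$ have mass $1-s$ at the origin and mass $s$ at $(1,\ldots,1)$.
With probability $(1-s)^n\ge e^{-2sn}$, only the origin is sampled. The first
coordinate function and its negative both belong to $\F$, and they then give the
same data. Any value of $\tilde f(1,\ldots,1)$ is wrong by at least one for one of
the two.
\end{proof}

\section{Discussion}\label{discussion}
The three forms of $\psi$ come from the single sum
$\sum_k2^{(1/2-\alpha)k}$, taken over the levels between $2^k\sim n/\ell(n)$ and
$2^k\sim n$. This sum governs both the embedding in Lemma \ref{fine} and the
construction in Lemma \ref{shatter}. The coarsest level dominates when
$\alpha>1/2$, and then the rate in Theorem \ref{thm1} is the same as for uniform
points. The finest level dominates when $\alpha<1/2$. At $\alpha=1/2$ all of the
levels contribute, which accounts for the factor $\log\log n$ when $d\ge2$.

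One case is left open. For arbitrary $\mu$ and $\alpha q=1$, our upper and lower
bounds in $L^q(\mu)$ differ by a factor $(\log n)^\alpha$, although
\eqref{quantile} is sharp there too. In $L^2$ this affects only $\alpha=1/2$, and
only when no lower bound $\mu\ge\kappa\lambda$ is assumed. As in \cite{Marshall},
the probability statements concern each fixed function, and we have not tracked
the dependence of the constants on $d$.

\end{document}
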